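\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs}
\newcommand{\Lido}{\textsc{LIDO}}
\newcommand{\Lag}{\textsc{LAG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Reward}{\operatorname{Reward}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\setcopyright{none}

\begin{document}

\title{\Lido: A 3/4-Optimal Index Policy for Online Assignment with Reusable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tasks of several types arrive in Poisson streams. Each must at once be rejected or given to a free server, which earns a score that depends on the pair and then stays busy for a random time. Every server has its own, arbitrary, service distribution. We ask how much of the occupancy-measure LP bound (OCC-LP) can be earned in a fixed finite system, with no scaling and no attractor assumption.

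We show that $3/4$ can always be earned. Our policy, \Lido, picks the server with the largest idle time minus a precomputed offset. Offsets that earn $3/4-\varepsilon$ can be found in randomized polynomial time from the mean durations alone. To our knowledge, the best previously published guarantee against the optimal online policy was $1/2$. The proof rests on a correlation inequality for idle times. It implies that the availability constraint one would write down by assuming independence is sufficient for assignment rates to be exactly achievable.

The constant is close to the best possible for this LP, since no policy can guarantee more than $15/19\approx0.789$ of it. Among balanced policies, the standard class of insensitive policies, $3/4$ is exactly optimal.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A call center, a journal and an ambulance service all face the same recurring decision. A task has arrived, several servers of different quality are free, and whichever one takes the task will be missing when the next tasks arrive. The operator wants a simple rule that earns nearly as much as the best possible one.

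Gurushankar~\cite{gurushankar} bounds the achievable reward by an occupancy-measure linear program, OCC-LP, and derives an index policy, \Lag, from its dual. Under a global attractor assumption, \Lag\ attains the bound in a limit where the numbers of arrivals and of copies of each server both tend to infinity. The experiments in that paper suggest that much more is true: with only 7 to 30 servers, \Lag\ earns 83--99\% of the bound. We therefore ask what fraction of OCC-LP can be guaranteed on \emph{every} instance, however small or heterogeneous. In the model below, the answer lies between $75\%$ and $79\%$.

\subsection{Model}\label{subsec:model}

There are $R$ servers and $V$ task types. Giving a type-$v$ task to server $r$ earns a score $s_{vr}\ge0$.

\begin{description}
\item[\textnormal{(A1) Poisson arrivals ($\lambda_v$).}] The types arrive in independent Poisson processes of rates $\lambda_v>0$.
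\item[\textnormal{(A2) Server-dependent service ($D_r$).}] Each assignment keeps server $r$ busy for a fresh independent copy of a random variable $D_r>0$, which is not known in advance. Its law is arbitrary, with finite mean $d_r$.
\item[\textnormal{(A3) One server per task.}] An arriving task is given to one free server or is lost.
\item[\textnormal{(A4) Admission control.}] A task may be rejected while servers are free. Equivalently, there is an unlimited supply of dummy servers with score zero.
\end{description}

All servers are free at time $0$. A policy $\pi$ may randomize and may use the entire past. If $N_{vr}(T)$ counts its assignments of type $v$ to server $r$ by time $T$, then
\[
\Reward(\pi)=\limsup_{T\to\infty}\frac1T\sum_{v,r}s_{vr}\,\E N_{vr}(T),
\qquad \OPT=\sup_\pi\Reward(\pi).
\]
For the policies we construct, the limit exists.

This is a continuous-time form of the model of~\cite{gurushankar} with $k=1$ and dummy servers, except that the duration law is attached to the server rather than to the task type. Both conventions cover a common duration law, which is what all six test instances of~\cite{gurushankar} use. Section~\ref{sec:ext} gives weaker guarantees when (A2) or (A3) is relaxed.

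\subsection{Why This Problem Is Hard}\label{subsec:hard}

Comparison with a clairvoyant benchmark cannot give more than $1/2$. Take one server with $D\equiv1$, a very frequent type of score $1$, and a type of small rate $\varepsilon$ and score $1/\varepsilon$. A clairvoyant earns almost $2$, while an online policy earns at most $1$.

OCC-LP is a sharper benchmark, but copying its acceptance decisions cannot give more than $1-1/e$. Take $R$ servers with unit-mean exponential service, each with a private type of rate $R-2$ and a tiny score. Add a very rare type that any server can take and that carries almost all the value. The LP serves the rare type in full, and it accepts every private task that finds its server free. A policy that does the latter has all servers busy with probability at least $(1-\frac1{R-1})^R\approx1/e$.

To do better, a policy must leave some slack and must send tasks to other servers when their first choice is busy. Such overflow makes servers tend to be busy \emph{at the same time}, which is the unfavorable direction of correlation. Moreover, with general durations the free set is not a Markov chain, and the usual monotone couplings fail.

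\subsection{Our Contributions}\label{subsec:contrib}

We propose \Lido\ (Longest IDle with Offsets). It gives a type-$v$ task to the free server $r$ that maximizes its idle time minus an offset $h_{vr}$, provided this index is positive.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
On every instance there are offsets with
\[
\Reward(\Lido)=\tfrac34\cdot(\text{value of OCC-LP})\ \ge\ \tfrac34\,\OPT.
\]
A ratio of $3/4-\varepsilon$ is attainable in randomized polynomial time.
\end{theorem}

The guarantee holds for the rate of each pair $(v,r)$ separately. It improves to $1-\sqrt\delta$ when the LP sends at most a fraction $\delta$ of any type to any one server, even if no two servers are alike.

\paragraph{An inner bound of the same form as the LP}
OCC-LP says that the share of type $v$ given to server $r$ is at most the \emph{minimum} of two numbers: the fraction of time $r$ is free, and the share of type $v$ that the other servers leave. We prove that shares bounded by the \emph{product} of these numbers are exactly achievable (Theorem~\ref{thm:product}). The product is what independence would predict. The servers are not independent, but ranking them by idle time compensates for their correlation (Lemma~\ref{lem:corr}). This is the main idea of the paper.

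\paragraph{Upper bounds.}
No policy can guarantee more than $15/19$ of OCC-LP (Proposition~\ref{prop:gap}). No balanced policy, and in particular no choice of offsets, can guarantee more than $3/4$ of $\OPT$ (Theorem~\ref{thm:balanced}).

\paragraph{Beyond the basic model.}
When durations depend arbitrarily on both type and server, a different policy earns $0.648>1-1/e$ of OCC-LP. When a task takes up to $k$ servers for one shared duration, we obtain $1-2\sqrt\delta$ for every $k$.

\section{Related Work}\label{sec:related}

Our policy comes from the literature on parallel server systems, our benchmark from online matching, and our LP from restless bandits. We take these in turn.

\subsection{Parallel Server Systems}

With zero offsets, \Lido\ is the assign-to-longest-idle-server rule (ALIS). Adan and Weiss~\cite{adanweiss} showed that the skill-based loss system under ALIS has a product-form law that depends on the service distributions only through their means. Adan, Hurkens and Weiss~\cite{ahw} had earlier found a reversible routing rule for this system. See~\cite{hajiross,comte} for extensions, \cite{gardner} for a survey, and~\cite{bonald} for the link between balance and insensitivity. Proposition~\ref{prop:law} adapts this product form to offsets, and we use it as a tool. Indices that add a match score to a waiting time appear in the fluid analysis of Ding, McCormick and Nagarajan~\cite{ding}. These works do not bound the reward of a finite system against the optimal policy.

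For a single pool of identical servers, Besbes, Elmachtoub and Sun~\cite{besbes} show that a static price earns $15/19$ of the optimal dynamic profit. The three-server Erlang system behind their constant also gives our Proposition~\ref{prop:gap}.

\subsection{Online Assignment with Reusable Resources}

With known arrival rates and pair-dependent rewards, a ratio of $1/2$ is available in several models~\cite{levi,dickerson,rst,aminian}. Better ratios are known when each resource has several identical units~\cite{levi,aminian}. We know of no published ratio above $1/2$ for distinct unit-capacity servers with general scores. Recent results above $1/2$ for adversarial arrivals~\cite{bei,cheng} require the reward to depend only on the server.

Papadimitriou et al.~\cite{ppsw} used an availability constraint like the one in OCC-LP to approximate the optimal online policy for non-reusable resources. The closest stationary results concern supply that arrives and abandons exogenously. There Aouad and Sarita\c{c}~\cite{aouad} obtain $1-1/e$ by comparison with independent chains, and AmaniHamedani et al.~\cite{amani} improve this by a small constant. Their comparison can be adapted to give $1-1/e$ in our model, and Appendix~\ref{app:general} starts from it.

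Closest in method are Aminian, Niazadeh and Nuti~\cite{aminian}. They fit a Gibbs law to a scaled LP solution and, for matchings, verify feasibility by a correlation inequality. Fitting a product form through its log-partition function is also standard in random-access networks~\cite{jiang}. In~\cite{aminian} a request is proposed to one resource and then admitted or lost, which gives $1/2$ at unit capacity. Our Gibbs law is on idle times, and it describes a policy that chooses among the free servers.

\subsection{Restless Bandits and Mean-Field Analysis}

OCC-LP is a time-average relaxation of the kind used for restless bandits. The optimality proofs in~\cite{weber,verloop,gurushankar} replicate each arm and assume that the fluid dynamics have a global attractor. We work with the exact stationary law of the finite system and need neither step.

\section{Our Proposed Policy}\label{sec:policy}

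We record the state of server $r$ as one real number $z_r$. If $r$ is free, $z_r\ge0$ is the time since it last became free. If $r$ is busy, $-z_r>0$ is its remaining service time. Every coordinate grows at unit speed, and an assignment to $r$ resets $z_r$ to $-D_r$. We write $z_{-r}$ for the other coordinates. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\caption{Notation.}\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$x_{vr}$ & Share of type-$v$ tasks given to server $r$\\
$\phi_r(x)$ & Fraction of time server $r$ is free under shares $x$\\
$\omega_{vr}(x)$ & Share of type $v$ left by the servers other than $r$\\
$z_r$ & Idle time of server $r$, or minus its remaining service time\\
$\Ed$, $h_{vr}$ & Edges that \Lido\ may use, and their offsets\\
$y_{vr}(h)$ & Share that \Lido\ achieves with offsets $h$\\
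\bottomrule
\end{tabular}
\end{table}

\subsection{OCC-LP: The Upper Bound}

For $x\in\mathbb R^{V\times R}$ define
\[
\phi_r(x)=1-d_r\sum_v\lambda_vx_{vr},\qquad
\omega_{vr}(x)=1-\sum_{j\ne r}x_{vj}.
\]
Both are nonincreasing in $x$. With rejection allowed, the LP of~\cite{gurushankar} becomes
\begin{equation}\tag{OCC-LP}
\LP=\max\Bigl\{\sum_{v,r}\lambda_vs_{vr}x_{vr}\ :\ 0\le x_{vr}\le\min\{\phi_r(x),\,\omega_{vr}(x)\}\ \ \forall v,r\Bigr\}.
\end{equation}
The constraint $x_{vr}\le\omega_{vr}(x)$ is the demand constraint $\sum_jx_{vj}\le1$. The constraint $x_{vr}\le\phi_r(x)$ holds because an online policy cannot arrange for a server to be free just when a task arrives.

\begin{proposition}[LP upper bound, after~\cite{gurushankar}]\label{prop:lp}
$\OPT\le\LP$.
\end{proposition}

\subsection{\Lido, the Idle-Time Index Policy}

\begin{definition}[\Lido\ policy]
Fix edges $\Ed\subseteq[V]\times[R]$ and offsets $h\in[0,\infty)^{\Ed}$. Put $h_{vr}=\infty$ outside $\Ed$, and discard servers with no edge. The \emph{index} of $r$ for type $v$ is $z_r-h_{vr}$. Server $r$ \emph{wins} $v$ if its index is positive and is the largest, with ties broken by server number. \Lido\ gives each task to the winner of its type and rejects the task if there is no winner.
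\end{definition}

Only free servers can have a positive index, so \Lido\ never looks at remaining service times. Its stationary law is governed by the convex function
\begin{equation}\label{eq:H}
H(z)=\sum_v\lambda_v\max\Bigl\{0,\ \max_r\,(z_r-h_{vr})\Bigr\}.
\end{equation}
For almost every $z$, the derivative $\partial_rH(z)=\sum_v\lambda_v\mathbf 1[r\text{ wins }v]$ is the rate at which server $r$ receives tasks. Define
\[
\Omega=\prod_r[-d_r,\infty),\qquad Z(h)=\int_\Omega e^{-H(z)}\,dz.
\]
The integral is finite because $H$ grows linearly in $\max_rz_r$. Let $P_h$ be the law on $\Omega$ with density $e^{-H}/Z(h)$, and let
\[
y_{vr}(h)=P_h(r\text{ wins }v).
\]

\begin{proposition}[Stationary law]\label{prop:law}
The probability density on $\mathbb R^R$ proportional to $e^{-H(z)}\prod_r\Pr(D_r>-z_r)$ is invariant under \Lido. Started from it, \Lido\ assigns type $v$ to server $r$ at rate $\lambda_vy_{vr}(h)$. If each $D_r$ is the sum of an exponential variable and an independent nonnegative variable, the long-run rates are the same from every initial state.
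\end{proposition}

Both propositions are proved in Appendix~\ref{app:basic}. Unless we say otherwise, \Lido\ starts from its invariant law: it draws $z$, withholds each server with $z_r<0$ until time $-z_r$, and treats the other coordinates as initial idle times. The polynomial-time version below needs no such initialization.

\section{Three-Quarters Optimality}\label{sec:main}

\begin{theorem}[Guarantee for \Lido]\label{thm:main}
Assume (A1)--(A4), and let $x$ be feasible for OCC-LP.
\begin{enumerate}
\item[(a)] There are offsets with $y(h)=\frac34x$. For an optimal $x$, they give $\Reward(\Lido)=\frac34\LP\ge\frac34\OPT$.
\item[(b)] If every $x_{vr}\le\delta<1$, there are offsets with $y(h)=(1-\sqrt\delta)\,x$.
\item[(c)] Given $(\lambda,d,s)$ and $\varepsilon,p>0$, a randomized algorithm finds, with probability at least $1-p$, a policy that earns at least $(\frac34-\varepsilon)\LP$ from every initial state. The number of arithmetic operations is polynomial in the input size, $1/\varepsilon$ and $\log(1/p)$. The policy is \Lido, run after randomly splitting types into subtypes and adding a short exponential rest to each service.
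\end{enumerate}
\end{theorem}

Parts (a) and (b) follow from an inner bound on the achievable shares.

\begin{theorem}[The product condition suffices]\label{thm:product}
Let $y^*$ be feasible for OCC-LP and suppose that
\begin{equation}\label{eq:product}
y^*_{vr}\le\phi_r(y^*)\,\omega_{vr}(y^*)\qquad\text{for all }v,r.
\end{equation}
Then there are offsets $h$ on the support of $y^*$ with $y(h)=y^*$.
\end{theorem}

The plan is to choose offsets so that no edge exceeds its target and every edge with a positive offset meets it. An edge could then fall short only if its offset is zero. The correlation inequality rules this out.

\subsection{Lemmas Concerning the Stationary Law}

\begin{lemma}\label{lem:ident}
For every edge $(v,r)$:
\begin{enumerate}
\item[(a)] $\partial\log Z/\partial h_{vr}=\lambda_vy_{vr}(h)$.
\item[(b)] $P_h(A,\ z_r<0)=d_r\sum_u\lambda_uP_h(A,\ r\text{ wins }u)$ for every event $A$ determined by $z_{-r}$. In particular, $P_h(z_r\ge0)=\phi_r(y(h))$.
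\item[(c)] $\lambda_vy_{vr}(h)\,h_{vr}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $H$ is Lipschitz in $h$, uniformly in $z$. For almost every $z$, its derivative in $h_{vr}$ is $-\lambda_v\mathbf 1[r\text{ wins }v]$. Differentiate under the integral.

(b) Fix $z_{-r}$, and let $\chi(\tau)$ be the value of $H$ at $z_r=\tau$. This function is nondecreasing, is constant for $\tau\le0$, and tends to infinity. Hence
\[
\int_{-d_r}^0e^{-\chi}=d_re^{-\chi(0)}=d_r\int_0^\infty\chi'e^{-\chi}.
\]
Integrate over $z_{-r}\in A$.

(c) Almost everywhere, $\lambda_v\mathbf 1[r\text{ wins }v]\le\chi'(\tau)\mathbf 1[\tau>h_{vr}]$. Also
\[
h_{vr}\int_{h_{vr}}^\infty\chi'e^{-\chi}=h_{vr}e^{-\chi(h_{vr})}\le\int_0^{h_{vr}}e^{-\chi}.
\]
Integrate over $z_{-r}$ and divide by $Z(h)$.
\end{proof}

\subsection{The Correlation Inequality}

We use the continuous form of Holley's inequality~\cite{holley}, due to Preston~\cite{preston}; see also~\cite{karlin}. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

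\begin{lemma}[Holley--Preston]\label{lem:holley}
Let $f_1,f_2\ge0$ be functions on $\mathbb R^n$ with finite positive integrals. Suppose that
\[
f_1(w')f_2(w)\le f_1(w\wedge w')f_2(w\vee w')\qquad\text{for all }w,w'.
\]
Then $\int_Af_1/\int f_1\ge\int_Af_2/\int f_2$ for every downward-closed Borel set $A$.
\end{lemma}

Learning that server $r$ has been idle for a long time is evidence that the other servers have been idle for a long time too. The next proof shows that it nevertheless makes their idle times stochastically \emph{smaller relative to} that of $r$.

\begin{lemma}[Correlation inequality]\label{lem:corr}
Let $y=y(h)$. If $h_{vr}=0$, then $y_{vr}\ge\phi_r(y)\,\omega_{vr}(y)$.
\end{lemma}

\begin{proof}
For $\tau\ge0$ let
\[
q(\tau)=P_h\bigl(z_j-h_{vj}\le\tau\text{ for all }j\ne r\ \big|\ z_r=\tau\bigr).
\]

\emph{Step 1: $q$ is nondecreasing.} If $r$ is the only server, then $q\equiv1$. Otherwise condition on $z_r=\tau$ and put $w_j=z_j-\tau$ for $j\ne r$. For each type $u$ define
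\[
a_u(\tau)=\max\{-\tau,-h_{ur}\},\qquad M_u(w)=\max_{j\ne r}\,(w_j-h_{uj}).
\]
The type-$u$ term of~\eqref{eq:H} equals $\lambda_u\bigl(\tau+\max\{a_u(\tau),M_u(w)\}\bigr)$. So the conditional density of $w$ is proportional to
\[
g_\tau(w)=\mathbf 1[\,w_j\ge-d_j-\tau\ \ \forall j\ne r\,]\,
\exp\Bigl(-\sum_u\lambda_u\max\{a_u(\tau),M_u(w)\}\Bigr).
\]
We claim that for $\tau\le\tau'$ and all $w,w'$,
\begin{equation}\label{eq:lattice}
g_{\tau'}(w')\,g_\tau(w)\le g_{\tau'}(w\wedge w')\,g_\tau(w\vee w').
\end{equation}
Suppose the left side is positive. Then $w_j\ge-d_j-\tau\ge-d_j-\tau'$ and $w'_j\ge-d_j-\tau'$, so both indicators on the right equal one. Fix $u$, and set
\[
B=\max\{a_u(\tau),M_u(w)\},\qquad B'=\max\{a_u(\tau'),M_u(w')\}.
\]
We have $M_u(w\vee w')=\max\{M_u(w),M_u(w')\}$ and $M_u(w\wedge w')\le\min\{M_u(w),M_u(w')\}$. Since $a_u(\tau')\le a_u(\tau)$, it follows that
\[
\max\{a_u(\tau),M_u(w\vee w')\}=\max\{B,B'\},\qquad
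\max\{a_u(\tau'),M_u(w\wedge w')\}\le\min\{B,B'\}.
\]
These two quantities sum to at most $B+B'$. Multiplying by $\lambda_u$ and summing over $u$ proves~\eqref{eq:lattice}.

The event in the definition of $q(\tau)$ is $\{w:w_j\le h_{vj}\ \forall j\ne r\}$. It is downward closed and does not depend on $\tau$. Lemma~\ref{lem:holley} gives $q(\tau')\ge q(\tau)$.

\emph{Step 2: wins versus rejections.} Write $\phi=\phi_r(y)$ and $\omega=\omega_{vr}(y)$. By Lemma~\ref{lem:ident}(b), $\phi=P_h(z_r>0)$. Since $h_{vr}=0$ and ties have probability zero,
\begin{equation}\label{eq:win}
y_{vr}=\E\bigl[q(z_r);\,z_r>0\bigr]\ge\phi\,q(0).
\end{equation}
Type $v$ has no winner with probability $1-\sum_jy_{vj}=\omega-y_{vr}$. This happens exactly when $z_r\le0$ and $z_j\le h_{vj}$ for all $j\ne r$. The function $H$ does not change as $z_r$ ranges over $[-d_r,0]$. So the law of $z_{-r}$ given $z_r\le0$ is its law given $z_r=0$, and
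\begin{equation}\label{eq:rej}
\omega-y_{vr}=(1-\phi)\,q(0).
\end{equation}
Together, \eqref{eq:win} and~\eqref{eq:rej} give $(1-\phi)y_{vr}\ge\phi(\omega-y_{vr})$, that is, $y_{vr}\ge\phi\omega$.
\end{proof}

The property of $H$ behind Step~1 is known in discrete convex analysis as $L^\natural$-convexity~\cite{murota}.

\subsection{Proof of the Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $\Ed$ be the support of $y^*$, which we may assume is nonempty. Choose $M$ larger than $1/(\lambda_vy^*_{vr})$ for every edge. Let $h$ maximize the continuous function
\[
\Psi(h)=\log Z(h)-\sum_{(v,r)\in\Ed}\lambda_vy^*_{vr}h_{vr}
\]
over $[0,M]^{\Ed}$, and write $y=y(h)$. By Lemma~\ref{lem:ident}(a), $\partial\Psi/\partial h_{vr}=\lambda_v(y_{vr}-y^*_{vr})$. By Lemma~\ref{lem:ident}(c) this is negative when $h_{vr}=M$, so no coordinate of $h$ equals $M$. The first-order conditions therefore give $y\le y^*$, with equality wherever $h_{vr}>0$.

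Now consider an edge with $h_{vr}=0$. The functions $\phi_r$ and $\omega_{vr}$ are nonincreasing, and they are nonnegative at $y^*$. Lemma~\ref{lem:corr} and~\eqref{eq:product} give
\[
y_{vr}\ge\phi_r(y)\,\omega_{vr}(y)\ge\phi_r(y^*)\,\omega_{vr}(y^*)\ge y^*_{vr}.
\]
Hence $y=y^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $c\in(0,1)$ the point $cx$ is feasible, and
\[
\phi_r(cx)=1-c+c\,\phi_r(x),\qquad\omega_{vr}(cx)=1-c+c\,\omega_{vr}(x).
\]
Both are at least $1-c+cx_{vr}$. So $cx$ satisfies~\eqref{eq:product} whenever
\[
(1-c+cx_{vr})^2\ge cx_{vr}\qquad\text{for all }v,r.
\]
By the AM--GM inequality, the left side is at least $4(1-c)\,cx_{vr}$. Thus $c=3/4$ works, which proves (a). For $c=1-\sqrt\delta$ the left side is at least $\delta\ge x_{vr}$, which proves (b). Part (c) is proved in Appendix~\ref{app:compute}.
\end{proof}

\section{Hard Instances}\label{sec:hard}

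\subsection{How Tight Is OCC-LP?}

\begin{proposition}\label{prop:gap}
There is an instance with $\OPT=\frac{15}{19}\LP$.
\end{proposition}

\begin{proof}
Take one type of rate $2$, and three servers with score $1$ and unit-mean exponential service. The shares $x_r=1/3$ are feasible and serve all demand, so $\LP=2$. The reward of a policy equals its mean number of busy servers. By the usual birth--death coupling, accepting whenever possible maximizes this number. Its stationary law on $\{0,1,2,3\}$ is then proportional to $(1,2,2,4/3)$, with mean $30/19$.
\end{proof}

\subsection{How Much Can a Balanced Policy Earn?}

Let $\mu(F)$ be the long-run expected fraction of time during which the free set is $F$. Let $\nu_r(F)$ be the long-run expected rate of assignments to $r$ made while the free set is $F$. Call a policy \emph{balanced} if these limits exist and
\[
\nu_r(F)=\mu(F\setminus\{r\})/d_r\qquad\text{for all }F\text{ and }r\in F.
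\]
This is the balance condition behind the insensitive policies of~\cite{bonald,ahw,adanweiss}. By Lemma~\ref{lem:ident}(b), \Lido\ is balanced for any edges and offsets. The condition is linear, so it also holds when these are chosen at random.

\begin{theorem}\label{thm:balanced}
For every $\varepsilon>0$ there is an instance on which every balanced policy earns at most $(\frac34+\varepsilon)\OPT$.
\end{theorem}

\begin{proof}
Take one type of rate $1$ and exponential service. One fast server has mean duration $2$ and score $4$. There are $n$ slow servers, each with mean duration $n$ and score $1$.

The greedy policy uses the fast server at rate $1/3$. It loses a task only when all slow servers are busy. By coupling, the probability of this is at most the Erlang loss probability for $n$ servers at load $n$, which tends to zero. Hence $\OPT\ge\frac43+\frac23-o(1)=2-o(1)$.

Now fix a balanced policy and put $u_j=j/n$. Let $a_j$ and $b_j$ be the fractions of time with $j$ slow servers busy and the fast server free or busy, respectively. Set $a_{n+1}=0$. Tasks arrive in the states counted by $a_j$ at long-run rate $a_j$. By balance, they go to the fast server at rate $b_j/2$ and to slow servers at rate $u_{j+1}a_{j+1}$. So
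\[
a_j\ge b_j/2+u_{j+1}a_{j+1}.
\]
Multiply by $g(u_j)$, where $g(u)=1/(\frac32-u)$, and sum over $j$. Since $g$ is $4$-Lipschitz on $[0,1]$,
\[
-\frac4n\le\sum_jg(u_j)\Bigl[(1-u_j)a_j-\frac{b_j}2\Bigr]
=\sum_j(1-u_j)g(u_j)(a_j+b_j)-\sum_jb_j.
\]
The inequality $(1-u)g(u)\le\frac34-\frac u2$ is equivalent to $(u-\frac12)^2\ge0$. Substituting it, we find that the reward is
\[
2\sum_jb_j+\sum_ju_j(a_j+b_j)\le\frac32+\frac8n.
\]
Let $n\to\infty$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Type-Dependent Service}

Suppose the pair $(v,r)$ has its own duration $D_{vr}$, with finite mean $d_{vr}$. We then use $\phi_r(x)=1-\sum_v\lambda_vd_{vr}x_{vr}$ in OCC-LP. Proposition~\ref{prop:lp} still holds, but Proposition~\ref{prop:law} no longer applies, and we do not know whether $3/4$ is attainable.

\begin{proposition}\label{prop:types}
\begin{enumerate}
\item[(a)] For arbitrary durations $D_{vr}$, some policy earns at least $0.648\,\LP$.
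\item[(b)] Let $\kappa\in[1,2]$. Suppose that for each $r$, some duration of mean at most $\kappa\min_vd_{vr}$ stochastically dominates every $D_{vr}$. Then some policy earns $(1-\kappa/4)\,\LP$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:general}. For (b), use a monotone coupling to withhold each server after its service, so that its total absence has the dominating law. The padded system satisfies (A2). Let $x$ be optimal, $c=1-\kappa/4$ and $t=c(1-x_{vr})$. At the shares $cx$, the padded system has $\phi_r\ge1-\kappa t\ge1-\kappa c\ge0$ and $\omega_{vr}\ge1-t$. Since
\[
(1-\kappa t)(1-t)=1-t-\kappa t(1-t)\ge c-t=cx_{vr},
\]
Theorem~\ref{thm:product} applies.
\end{proof}

\subsection{Several Servers per Task}

Suppose all servers have the same duration law, and a task may take up to $k$ servers, which share one duration. The demand constraint becomes $\sum_rx_{vr}\le k$, and the proof of Proposition~\ref{prop:lp} is otherwise unchanged.

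\begin{proposition}
If an optimal LP solution has every $x_{vr}\le\delta\le1/4$, some policy earns at least $(1-2\sqrt\delta)\LP$.
\end{proposition}

\begin{proof}
Place each server independently in one of $k$ pools, chosen uniformly, and offer every task to every pool. Each pool on its own satisfies (A1)--(A4). Let $X_{vr}$ be the sum of $x_{vj}$ over the pool that contains $r$. The shares $x_{vr}/\max\{1,X_{vr}\}$ are feasible within each pool, so Theorem~\ref{thm:main}(b) attains $1-\sqrt\delta$ times them.

The variable $X_{vr}-x_{vr}$ has mean at most $1$ and variance at most $\delta$. Hence
\[
\E\bigl[1/\max\{1,X_{vr}\}\bigr]\ge1-\E(X_{vr}-1)^+\ge1-\delta-\sqrt\delta/2.
\]
Expected rewards add over pools, and $(1-\sqrt\delta)(1-\delta-\sqrt\delta/2)\ge1-2\sqrt\delta$.
\end{proof}

\section{Conclusion}

OCC-LP is a good bound without any scaling. Replacing the minimum in its constraints by a product turns it into an inner bound, and an idle-time index attains every point of that inner bound under all server-dependent duration laws. This yields a ratio of $3/4$, which is optimal among balanced policies. The worst-case value of $\OPT/\LP$ lies in $[3/4,15/19]$, and we leave its exact value open. We also leave open whether $3/4$ holds with type-dependent durations, with several servers per task, or in discrete time.

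\appendix

\section{Deferred Proofs for the Derivation of \Lido}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
We allow type-dependent durations. Fix a policy, and let $F_r(T)$ be the time that $r$ spends free in $[0,T]$. Choose times $T\to\infty$ along which the reward approaches its limit superior, $\E N_{vr}(T)/(\lambda_vT)\to x_{vr}$, and $\E F_r(T)/T\to\psi_r$. Counting arrivals gives $\sum_rx_{vr}\le1$. The expected number of type-$v$ arrivals that find $r$ free is $\lambda_v\E F_r(T)$, so $x_{vr}\le\psi_r$.

Fix $M>0$ and truncate each service begun by time $T$ to its first $M$ time units. At server $r$ this gives disjoint busy intervals inside $[0,T+M]$. Each duration is independent of the decision to start it, so
\[
\E F_r(T)+\sum_v\E[\min\{D_{vr},M\}]\,\E N_{vr}(T)\le T+M.
\]
Divide by $T$, let $T\to\infty$, and then let $M\to\infty$. This gives $\psi_r\le\phi_r(x)$. So $x$ is feasible, and its objective value is the reward of the policy.
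\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
Let $m$ be the stated law. We have $\int_{-\infty}^0\Pr(D_r>-\tau)\,d\tau=d_r$, and $H$ depends only on the positive parts of the coordinates. So $m$ is well defined, and those positive parts have the same law under $m$ as under $P_h$. Once invariance is shown, the rate formula follows because arrivals are Poisson.

\emph{Invariance.} Let $\Lambda=\sum_v\lambda_v$, let $K$ be the transition kernel at an arrival, and let $S_uf(z)=f(z+u\mathbf 1)$. For bounded $f$ with bounded continuous derivatives, put $\mathcal Lf=\sum_r\partial_rf+\Lambda(Kf-f)$. Almost everywhere,
\[
\mathcal Lf(z)=\sum_r\Bigl(\partial_rf(z)+\partial_rH(z)\bigl[\E f(-D_r,z_{-r})-f(z)\bigr]\Bigr).
\]
Fix $r$ and $z_{-r}$, and write $F$ and $\chi$ for $f$ and $H$ as functions of $z_r$. Up to a factor that depends only on $z_{-r}$, the integral of the $r$th term against $m$ is the sum of
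\begin{align*}
e^{-\chi(0)}\int_{-\infty}^0F'(\tau)\Pr(D_r>-\tau)\,d\tau&=e^{-\chi(0)}\bigl(F(0)-\E F(-D_r)\bigr),\\
\int_0^\infty(F'-\chi'F)\,e^{-\chi}&=-e^{-\chi(0)}F(0),\\
\E F(-D_r)\int_0^\infty\chi'e^{-\chi}&=e^{-\chi(0)}\,\E F(-D_r).
\end{align*}
The sum is zero, so $m(\mathcal Lf)=0$. Applied to $S_uf$, this gives $\frac{d}{du}[e^{-\Lambda u}m(S_uf)]=-\Lambda e^{-\Lambda u}m(KS_uf)$. Therefore the constant family $m_t\equiv m$ solves
\[
m_t(f)=e^{-\Lambda t}m(S_tf)+\int_0^t\Lambda e^{-\Lambda u}\,m_{t-u}(KS_uf)\,du.
\]
By conditioning on the last arrival, so does the true law $m_t$ of the process started from $m$. Subtracting gives $\|m_t-m\|\le\Lambda\int_0^t\|m_u-m\|\,du$ in total variation. Gronwall's inequality gives $m_t=m$.

\emph{Other initial states.} Under the extra hypothesis, there is $a>1$ such that every $D_r$ has a density bounded away from zero on $[a,a+3]$. Let $\bar h$ be the largest offset on $\Ed$, and let $C=\{z:\min_rz_r>\bar h\}$. We observe the process at integer times.

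Start in $C$, and suppose that exactly $R$ tasks of each type arrive in $(0,1]$ and that all durations drawn exceed $1$. Then every server is assigned exactly once. Indeed, an unassigned server would keep a positive index for some type, and the $R$ tasks of that type would go to $R$ distinct other servers. The assignment times $t_r$ depend only on the initial state and the arrivals, and $z_r(1)=1-t_r-D_r$. So, uniformly over $C$, the law of $z(1)$ dominates a positive multiple of Lebesgue measure on $[-a-2,-a]^R$. That is, $C$ is a small set.

Next, attach an independent vector $(D_1,\dots,D_R)$ to each arrival, from which the chosen server takes its duration. Let the arrival open a window of length $\max_rD_r+\bar h+1$. These windows form an infinite-server queue with finite mean service time, so almost surely infinitely many integer times lie in no window. At every late enough such time, the state is in $C$.

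The chain thus returns to a small set infinitely often from every state, so it is Harris recurrent, with invariant law $m$. For such a chain, time averages of bounded functions converge almost surely to their $m$-means from every state~\cite[Ch.~17]{meyn}. Apply this to $z\mapsto\E_zN_{vr}(1)$ and take expectations.
\end{proof}

\section{Computing the Offsets}\label{app:compute}

We prove Theorem~\ref{thm:main}(c), counting arithmetic operations on real numbers. Fix $\varepsilon\in(0,1/3)$ and an optimal LP solution $x$. We obtain the ratio $\frac34(1-3\varepsilon)$, which suffices after rescaling $\varepsilon$. Some care is needed because rates and durations may differ by exponentially large factors.

\paragraph{Step 1: Preprocessing.}
Add to each service at $r$ an independent exponential rest of mean $\varepsilon d_r$. By Proposition~\ref{prop:law}, the initial state no longer matters. Replace $d$ by $(1+\varepsilon)d$ and $x$ by $x/(1+\varepsilon)$, which keeps $x$ feasible.

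Call $(v,r)$ \emph{small} if $0<x_{vr}<\varepsilon/(3R)$. For each small pair, create a new type whose only edge goes to $r$, with target share $1/4$. A type-$v$ arrival is relabeled as this type with probability $3x_{vr}$. It keeps its label with probability at least $1-\varepsilon$. The remaining type $v$ has an edge, with target $\frac34x_{vr}$, to each $r$ with $x_{vr}\ge\varepsilon/(3R)$.

We work in this new instance, with targets $y^*$ and $N\le VR$ edges. Every target is at least $\sigma=\varepsilon/(4R)$. The target rate of each original pair is between $1-\varepsilon$ and $1$ times $\frac34\lambda_vx_{vr}$. As in the proof of Theorem~\ref{thm:main}(a), $\phi_r(y^*)$ and $\omega_{vr}(y^*)$ are at least $1/4$, and~\eqref{eq:product} holds on the edges of the old types. On the edge of a new type it holds because $\omega=1$.

\paragraph{Step 2: Approximate first-order conditions suffice.}
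Let $\zeta=\varepsilon\sigma/12$, and suppose $y=y(h)$ satisfies
\begin{equation}\label{eq:approx}
y_e\le y^*_e+2\zeta\ \text{ for every edge }e,\qquad
y_e\ge y^*_e-2\zeta\ \text{ whenever }h_e>0.
\end{equation}
Then $y\le(1+\varepsilon/6)y^*$. Since $1-\phi_r(y^*)\le3\phi_r(y^*)$, we get $\phi_r(y)\ge(1-\varepsilon/2)\phi_r(y^*)$, and likewise for $\omega_{vr}$. Lemma~\ref{lem:corr} gives $y_e\ge(1-\varepsilon)y^*_e$ where $h_e=0$, and~\eqref{eq:approx} gives the same elsewhere. The reward is then at least $\frac34\frac{(1-\varepsilon)^2}{1+\varepsilon}\LP\ge\frac34(1-3\varepsilon)\LP$.

\paragraph{Step 3: Reaching these conditions.}
Use the variables $\theta_{vr}=\lambda_vh_{vr}$, and write $H_\theta$, $P_\theta$, $y(\theta)$ and $\Psi(\theta)=\log Z-y^*\!\cdot\theta$. Lemma~\ref{lem:ident} gives $\partial\Psi/\partial\theta_e\le\min\{1,1/\theta_e\}-\sigma$. Integrating one coordinate at a time,
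\begin{equation}\label{eq:range}
\Psi(\theta)-\Psi(0)\le N\log(1/\sigma)\qquad\text{for all }\theta\ge0.
\end{equation}
Set $\rho=\zeta/(4N)$ and $\eta=\zeta/(2N)$, and start from $\theta=0$. In each round, consider
\[
f(\theta')=-\E_{z\sim P_\theta}H_{\theta'}(z)-y^*\!\cdot\theta'
\]
on the box $\{\theta'\ge0:\|\theta'-\theta\|_\infty\le\rho\}$. This function is concave. Its gradient is $Y(\theta')-y^*$, where $Y_{vr}(\theta')$ is the $P_\theta$-probability that $r$ wins $v$ under $\theta'$. By Jensen's inequality, $\Psi(\theta')-\Psi(\theta)\ge f(\theta')-f(\theta)$. On the box, $|H_{\theta'}-H_\theta|\le N\rho$. So $P_{\theta'}$ and $P_\theta$ are within $2N\rho$ in total variation, and
\begin{equation}\label{eq:freeze}
\|y(\theta')-Y(\theta')\|_\infty\le\zeta/2.
\end{equation}

Draw independent samples from a law within $\eta/2$ of $P_\theta$ in total variation (Step~4), and let $\hat f$ be the empirical version of $f$. The event that $r$ wins $v$ imposes one-sided bounds on at most $R$ fixed linear forms, namely $z_r$ and the $z_r-z_j$. As $\theta'$ varies, these events have VC dimension at most $R$, whether the bounds are strict or weak. For any supergradient $\hat g$ of $\hat f$, the number $\hat g_{vr}+y^*_{vr}$ lies between the empirical frequencies of the strict and the weak event. By uniform convergence~\cite{vc}, polynomially many samples therefore ensure that
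\[
\|\hat g-\nabla f(\theta')\|_\infty\le\eta\quad\text{for every }\theta'\text{ and every supergradient }\hat g\text{ at }\theta'.
\]
The sample size depends logarithmically on the allowed failure probability.

Maximize $\hat f$ over the box. This linear program is dual to a minimum-cost flow problem. Solving both gives a maximizer $\theta'$ and a supergradient $\hat g$ such that $\hat g_e>0$ only if $\theta'_e$ is at its upper bound, and $\hat g_e<0$ only if it is at its lower bound. In particular, every product $\hat g_e(\theta'_e-\theta_e)$ is nonnegative. There are two cases.
\begin{itemize}
\item Some edge has $\hat g_e>\zeta$, or has $\hat g_e<-\zeta$ and $\theta'_e>0$. That coordinate moved by exactly $\rho$. By concavity,
\[
\Psi(\theta')-\Psi(\theta)\ge\nabla f(\theta')\cdot(\theta'-\theta)\ge\zeta\rho-N\eta\rho=\zeta\rho/2.
\]
We begin a new round from $\theta'$.
\item There is no such edge. By~\eqref{eq:freeze}, $\|y(\theta')-y^*-\hat g\|_\infty\le\zeta$. So $\theta'$ satisfies~\eqref{eq:approx}, and we stop.
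\end{itemize}
By~\eqref{eq:range}, at most $1+2N\log(1/\sigma)/(\zeta\rho)$ rounds are needed. We stop after this many in any case, and a union bound over the rounds makes the failure probability at most $p$.

\paragraph{Step 4: Sampling.}
We use the result of Dyer, Frieze and Kannan~\cite{dfk}. Given a membership oracle for a convex body, a ball inside it and a ball around it, one can sample within total variation $\xi$ of the uniform law in time polynomial in the dimension, the ratio of the radii and $1/\xi$.

Let $b_r=\min_v(1+\theta_{vr})/\lambda_v$, taken over the edges at $r$, and change variables to $w_r=(z_r+d_r)/(b_r+d_r)\ge0$. As a function of $w$, $H$ is convex, vanishes at $0$, and is at most $N$ on $[0,1]^R$. Moreover $H(w)\ge w_r$ whenever $w_r\ge1$, because the minimizing type has $\lambda_vb_r\ge1$. For an integer $n\ge2N$, consider the convex body
\[
\bigl\{(w,t)\in[0,\infty)^{R}\times[0,\infty)^n:\ \textstyle\max_it_i\le1-H(w)/n\bigr\}.
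\]
It contains $[0,\frac12]^{R+n}$ and lies in $[0,n]^{R+n}$. The $w$-marginal of its uniform law is proportional to $((1-H/n)^+)^n$, which lies between $(1-H^2/n)e^{-H}$ and $e^{-H}$. This marginal is therefore within $\E_{P_\theta}[H^2]/n$ of $P_\theta$.

Finally, $H(w/2)\le H(w)/2$ gives $\E_{P_\theta}e^{H/2}\le2^R$, and so $\E_{P_\theta}H^2=O(R^2)$. Taking $n=O(N+R^2/\eta)$ and $\xi=\eta/4$ completes the proof. \qed

\section{Deferred Proof for Type-Dependent Service}\label{app:general}

We make the servers independent, in the spirit of~\cite{aouad,amani}, and then mix two roundings with complementary weaknesses, as in~\cite{gw}.

\begin{proof}[Proof of Proposition~\ref{prop:types}(a)]
Let $x$ be optimal and $\phi_r=\phi_r(x)$. Feasibility implies $\phi_r>0$. For $i\in\{1,2\}$, policy $i$ uses capacities $w_{vr}=x_{vr}/(i\phi_r)\le1/i$. When a type-$v$ task finds the free set $F$, the policy fills the capacities of the servers in $F$ in decreasing order of score, up to a total of $1$. Call the resulting amounts $a_{vr}(F)$. The task goes to $r$ with probability $a_{vr}(F)$. In addition, each free server $r$ starts a fictitious type-$v$ service at rate $\lambda_v(w_{vr}-a_{vr}(F))$.

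A free server thus starts type-$v$ services at rate $\lambda_vw_{vr}$ in every state, and no two servers start together. So the servers are independent alternating renewal processes. In the limit, their free indicators $f_r$ are independent, with means $i\phi_r/(1+(i-1)\phi_r)$. A type-$v$ task earns more than $t\ge0$ with probability $\E\min\{1,\sum_{r:s_{vr}>t}w_{vr}f_r\}$.

We run policy 1 with probability $4/5$ and policy 2 otherwise. By integration over $t$, it suffices to prove the following. For every vector $\xi$ with $0\le\xi_r\le\phi_r$ and $\sum_r\xi_r\le1$,
\begin{equation}\label{eq:mix}
\tfrac45\,\E(1-W_1)^++\tfrac15\,\E(1-W_2)^++0.648\sum_r\xi_r\le1,
\end{equation}
where $W_i=\sum_r\xi_rf_r/(i\phi_r)$ under policy $i$.

The left side is convex in $\xi$, so we may take $\xi$ to be a vertex. Then $\xi_r\in\{0,\phi_r\}$ for all but at most one coordinate. Write the exceptional value as $1-u$, with $u=1$ if there is none. Summing over the other coordinates, let $X=\sum\xi_r\le u$ and $\Delta=\sum\xi_r^2/(1+\xi_r)\le X/2$.

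Each term of $W_i$ lies in $[0,1/i]$. In the convex order, it is dominated by the $\{0,1/i\}$-valued variable with the same mean, and that in turn by $1/i$ times a Poisson variable. The means are $\xi_r$ for $i=1$ and $\xi_r/(1+\phi_r)$ for $i=2$. Using the first comparison for $W_1$ and the second for $W_2$,
\[
\E(1-W_1)^+\le\prod_r(1-\xi_r)\le u\,e^{-X-\Delta/2},\qquad
\E(1-W_2)^+\le g\Bigl(X-\Delta+\frac{1-u}2\Bigr),
\]
where $g(m)=(1+m)e^{-2m}$ is decreasing and convex on $[0,\infty)$.

For fixed $u$, the resulting bound on the left side of~\eqref{eq:mix} is convex in $(X,\Delta)$. So we check the three corners of the triangle $0\le2\Delta\le X\le u$.
\begin{itemize}
\item At $(0,0)$ it is at most $\frac45u+\frac15+0.648(1-u)\le1$.
\item At $(u,u/2)$ it is $\frac45ue^{-5u/4}+\frac3{10e}+0.648\le\frac{0.94}e+0.648<1$.
\item At $(u,0)$ it is $(\alpha u+\beta)e^{-u}+0.648$, where $\alpha=\frac45+\frac1{10e}$ and $\beta=\frac3{10e}$. The first term is at most $\alpha e^{\beta/\alpha-1}<0.3513$.
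\end{itemize}
This proves~\eqref{eq:mix}.
\end{proof}

\end{document}
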